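\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amsthm,amssymb,hyperref}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}

\title[Hitting Affine Families of Polyhedra: Linear Time and a Dichotomy]{Hitting Affine Families of Convex Polyhedra: a Linear-Time Algorithm and a Dichotomy for Finite Adaptability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $k$-adaptability problem of robust optimization contains the problem of hitting a continuous family of polyhedra with $k$ points. Cardinal, Goaoc and Wajsbrot proved that it is polynomial when $k$ and all dimensions are constant. With $m$ constraints, one uncertain parameter and no first-stage variable, they decide it in $O(m^2)$ time and optimize it in $O(m^4)$ time. We reduce both bounds to the optimal $O(m)$, deterministically and without assuming that the polyhedra are bounded. We also show that this case remains polynomial, for every fixed $k$, when the dimension of the polyhedra is part of the input. For every $k\ge2$, a second uncertain parameter or a single first-stage variable makes the problem NP-hard, and W[1]-hard with respect to that dimension. This answers a question of the same authors.
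\end{abstract}

\maketitle

\section{Introduction}

This paper sharpens the results of Cardinal, Goaoc and Wajsbrot~\cite{CGW} on continuous families of convex polyhedra in three ways. For families that depend on one parameter, we lower their quadratic and quartic running times to linear. For the same families, we obtain a polynomial running time without fixing the ambient dimension. We then show that the problem is hard in all the remaining cases with $k\ge 2$.

\subsection{Hitting affine families of polyhedra}

Let $\Omega\subset\RR^p$ be a polytope given by $v$ inequalities. Following~\cite{CGW}, an \emph{affine family of polyhedra} $P(\Omega)$ consists of the sets
\[ P(\omega)=\{x\in\RR^\delta : A(\omega)x\le b(\omega)\},\qquad \omega\in\Omega, \]
where the $m\times\delta$ matrix $A(\omega)$ and the vector $b(\omega)$ are affine in $\omega$. It is a family of \emph{polytopes} if all its members are bounded. The \emph{hitting set problem} asks whether there are $k$ points such that every $P(\omega)$ contains one of them.

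\subsection{Context: finite adaptability}

In the \emph{$k$-adaptability problem} of Bertsimas and Caramanis~\cite{BC}, one selects a first-stage decision $x_f\in\RR^\ell$ and $k$ second-stage decisions $x_1,\dots,x_k\in\RR^\delta$ before the scenario $\omega$ is known. Write $[k]=\{1,\dots,k\}$. The selection is a \emph{solution of cost at most $t$} if
\begin{equation}\label{eq:fa}
\forall\omega\in\Omega\ \ \exists i\in[k]:\qquad A_f(\omega)x_f+A_s(\omega)x_i\le b(\omega)\quad\text{and}\quad c_f^Tx_f+c_s(\omega)^Tx_i\le t .
\end{equation}
The maps $A_f,A_s,b,c_s$ are affine, and the matrices have $m$ rows. The \emph{decision problem} asks whether such a solution exists for a given $t$. The \emph{value} of the instance is the infimum of these $t$, possibly $\pm\infty$. For $\ell=0$, the decision problem is a hitting set problem with $m+1$ constraints.

When $k,\ell,\delta,p$ are constant, the following strongly polynomial bounds are proved in~\cite{CGW}.
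\begin{itemize}
\item The decision problem takes $O\big((m+v)^{(\ell+k\delta+1)(p+1)}\big)$ time (Theorem~1 and Appendix~D).
\item For $p=1$, the hitting set problem for polytopes takes $O(m^2)$ time (Theorem~2).
\item For $p=1$ and $\ell=0$, the value can be computed in $O(m^4)$ time (Corollary~3).
\end{itemize}
That paper ends by asking whether the hitting set problem is fixed-parameter tractable in $\delta$ and~$p$.

\subsection{Our results}

\noindent\emph{Linear time.} We say that an algorithm runs in \emph{strongly} $O(T)$ time if it performs $O(T)$ arithmetic operations and comparisons, on numbers of polynomial bit size when the input is rational. All our algorithms are deterministic.

\begin{theorem}\label{thm:linear}
For all constants $k$ and $\delta$, the $k$-adaptability problem with $\ell=0$ and $\Omega=[\alpha,\beta]$ can be solved in strongly $O(m)$ time. The algorithm computes the value, decides whether it is attained, and if so returns an optimal solution. In particular, it decides whether a one-parameter affine family of polyhedra, bounded or not, has a hitting set of size $k$.
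\end{theorem}

\noindent The output consists of algebraic numbers of constant degree over the input. The running time is optimal, since any one row can make the instance infeasible. The method also improves the $O(km^2)$ bound given in~\cite{CGW} for variable $k$.

\begin{corollary}\label{cor:ram}
For constant $\delta$, given $k$ and a one-parameter affine family of polytopes, the hitting set problem can be decided in $O(km)$ time on a Real-RAM that extracts roots of polynomials of constant degree.
\end{corollary}

\noindent\emph{Arbitrary dimension.} We next let $\delta$ be part of the input. The problem then contains linear programming, and we measure time in terms of the bit size $L$ of a rational input.

\begin{theorem}\label{thm:poly}
For $\ell=0$ and $\Omega=[\alpha,\beta]$, the decision problem can be solved, and the value computed exactly, in time $(\delta+1)^{O(k)}L^{O(1)}$. This is polynomial for every constant $k$.
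\end{theorem}

\begin{theorem}\label{thm:hard}
Fix $k\ge2$, $\ell\ge0$ and $p\ge1$ with $(\ell,p)\ne(0,1)$. The decision problem is NP-hard, and W[1]-hard with respect to $\delta$, even if $\Omega$ is a box, the costs are zero and the variables are bounded. In particular, this holds for hitting with two points an affine family of polytopes parameterized by a square.
\end{theorem}

\noindent For $k=1$ the problem is a linear program of polynomial size~\cite[Chapter~1]{BEN}. Unless $\mathrm{P}=\mathrm{NP}$, we thus get a dichotomy for fixed $k$, $\ell$ and $p\ge1$: polynomial time survives the removal of the hypothesis ``$\delta$ is constant'' from~\cite[Theorem~1]{CGW} \emph{if and only if $k=1$ or $(\ell,p)=(0,1)$}. Unless $\mathrm{FPT}=\mathrm{W}[1]$, the question on fixed-parameter tractability has a negative answer.

\medskip
\noindent\emph{The exponent in constant dimension.} Our last two statements concern the exponent $(\ell+k\delta+1)(p+1)$ of the general bound. A simple argument lowers it whenever $k\le\lceil p/2\rceil$.

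\begin{proposition}\label{prop:upper}
For constant $k,\ell,\delta,p$, the decision problem can be solved in strongly $O\big(v\log v+(v^{\lfloor p/2\rfloor}m^k)^{\ell+k\delta+1}\big)$ time.
\end{proposition}

\noindent On the other hand, gaining more than a constant factor in the exponent would yield subexponential algorithms for \textsc{Subset Sum}.

\begin{theorem}\label{thm:exponent}
There is an absolute constant $C$ with the following property. Suppose that for some fixed $k\ge2$, $\ell\ge0$, $\delta\ge7$, $p\ge3$ and $a\ge1$, the decision problem can be solved in time $O(L^a)$. Then \textsc{Subset Sum} with $\mu$ items can be solved in time $2^{Ca\mu/((\ell+k\delta)p)}$ times a polynomial in the input size.
\end{theorem}

\subsection{Background and related works}

\subsubsection{Complexity of finite adaptability}
The problem is NP-hard for $k=2$ when $p$ is part of the input~\cite{BC}. Poss, Kurtz, Goerigk and Henke~\cite{PKGH} classify many variants, also with the dimensions in the input. The problem is polynomial when only the objective is uncertain~\cite{SGW}. For constant $A_f$, $A_s$ and $c_s$, Kedad-Sidhoum, Medvedev and Meunier~\cite{KMM} give polynomial algorithms in two cases: when $\Omega$ is a segment, and when $k\le3$ and $\Omega$ has a bounded number of vertices. Theorem~\ref{thm:hard} shows that both cases become hard with uncertain matrices. For uncertain matrices and $k\ge2$, the bounds of~\cite{CGW} are the best we know of. We reuse the greedy description of one-parameter hitting sets from that paper, but not its parametric search.

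\subsubsection{Related techniques in geometry and optimization}
Theorem~\ref{thm:linear} rests on the fact that our problem, although not convex, is of LP-type~\cite{MSW} with combinatorial dimension $O(k\delta)$. See Amenta~\cite{Amenta} for the link between such problems and Helly-type theorems. The algorithm we then apply is Clarkson's~\cite{Cl95}, first derandomized by Chazelle and Matou\v{s}ek~\cite{CM}. We follow the simpler derandomization of Chan~\cite{Chan}.

Theorems~\ref{thm:hard} and~\ref{thm:exponent} use a polytope whose shadow has many vertices on a parabola. Large shadows are obtained from deformed products by Amenta and Ziegler~\cite{AZ}, and parabolic ones by Bach, Disser, Huiberts and Mosis~\cite{BDHM}. Our version is built by folding, as are the approximations of the disk by Ben-Tal and Nemirovski~\cite{BN} and of the square function by Yarotsky~\cite{Yar}, and it also carries weights. That one concave quadratic term suffices for NP-hardness goes back to Pardalos and Vavasis~\cite{PV}. For W[1]-hardness of quadratic programs see~\cite{AH,Her}; the latter also forces discrete choices with secants of a parabola.

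\section{Chains and first-order formulas}

\subsection{Hitting sets as chains}

Let $P([\alpha,\beta])$ be an affine family. For every point $x$, the set $\{\omega\in[\alpha,\beta]:x\in P(\omega)\}$ is a closed interval. Hence, if $P(\lambda)$ meets $P(\lambda')$, it meets every $P(\omega)$ with $\omega$ between $\lambda$ and $\lambda'$. A \emph{chain} consists of \emph{breakpoints} $\alpha=\omega_0\le\omega_1\le\dots\le\omega_k=\beta$ and points $x_i\in P(\omega_{i-1})\cap P(\omega_i)$ for $i\in[k]$.

Suppose that $P$ is a family of polytopes with $P(\alpha)\neq\emptyset$. Let $\Lambda\subseteq[\alpha,\beta]$ be a closed set containing $\alpha$ and $\beta$; by default $\Lambda=[\alpha,\beta]$. The \emph{greedy sequence} is given by $\lambda_0=\alpha$ and $\lambda_i=\sigma(\lambda_{i-1})$ for $i\in[k]$, where
\[ \sigma(\lambda)=\max\{\lambda'\in\Lambda : \lambda'\ge\lambda,\ P(\lambda)\cap P(\lambda')\ne\emptyset\}. \]
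The maximum exists because $P(\lambda)$ is compact and, by induction, nonempty. The next lemma is essentially~\cite[Lemma~4.3]{CGW}.

\begin{lemma}\label{lem:chain}
(i) An affine family $P([\alpha,\beta])$ can be hit by $k$ points if and only if it has a chain.

(ii) A family of polytopes has a chain with breakpoints in $\Lambda$ if and only if $P(\alpha)\ne\emptyset$ and $\lambda_k=\beta$. In that case the $\lambda_i$ are the breakpoints of a chain, and every chain with breakpoints in $\Lambda$ satisfies $\omega_i\le\lambda_i$ for all $i$.
\end{lemma}
\begin{proof}
(i) In a chain, $x_i$ lies in $P(\omega)$ for all $\omega\in[\omega_{i-1},\omega_i]$. Conversely, a hitting set gives a cover of $[\alpha,\beta]$ by closed intervals. Take the right endpoints of a minimal subcover as breakpoints, and repeat the last point if necessary.

(ii) If $\lambda_k=\beta$, the $\lambda_i$ are the breakpoints of a chain by definition. Consider any chain with breakpoints in $\Lambda$, and assume $\omega_{i-1}\le\lambda_{i-1}$. If $\omega_i\le\lambda_{i-1}$, then $\omega_i\le\lambda_i$. Otherwise $\lambda_{i-1}\in[\omega_{i-1},\omega_i]$, so $x_i\in P(\lambda_{i-1})\cap P(\omega_i)$ and again $\omega_i\le\lambda_i$. For $i=k$ this gives $\lambda_k=\beta$.
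\end{proof}

\subsection{Tools from real algebraic geometry}

We need three facts from the book of Basu, Pollack and Roy~\cite[Chapters~7 and~13, and Theorem~14.16]{BPR}.
\begin{itemize}
\item[(F1)] Every first-order formula over the reals has a quantifier-free equivalent. A formula of constant size in the input numbers can therefore be evaluated in strongly constant time, from the signs of finitely many fixed integer polynomials.
\item[(F2)] In a constant number $D$ of variables, $s$ polynomials of constant degree realize $O(s^D)$ sign vectors. These can be listed in strongly $O(s^{D+1})$ time.
\item[(F3)] Consider an existential formula with one free variable and at most $n\ge1$ quantified ones, built on $s$ integer polynomials of degree at most $\Delta\ge2$ and bit size at most $\tau$. It has a quantifier-free equivalent whose polynomials have degree $\Delta^{O(n)}$ and integer coefficients of bit size at most $(\tau+\log s)\Delta^{O(n)}$.
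\end{itemize}

\section{Hitting a one-parameter family in linear time}

In this section $\ell=0$ and $\Omega=[\alpha,\beta]$. For a set of rows $G\subseteq[m]$ and a radius $R>0$, let $P_{G,t}(\omega)$ be the set of $x\in[-R,R]^\delta$ that satisfy $c_s(\omega)^Tx\le t$ and the rows of $A_s(\omega)x\le b(\omega)$ indexed by $G$. We encode a chain of $P_{G,t}$ by the vector
\[ \xi=(t,-\omega_1,\dots,-\omega_{k-1},x_1,\dots,x_k). \]
As $t$ and the chain vary, these vectors form a closed set on which $t$ is bounded below and all other coordinates are bounded. Let $\xi_R(G)$ be the lexicographic minimum of that set, or $\infty$ if the set is empty. Adding rows to $G$ can only increase $\xi_R(G)$.

\subsection{A Helly-type property}

The set of chains need not be convex. Its minimum is nevertheless determined by few rows.

\begin{lemma}\label{lem:helly}
For every $R>0$ and $G\subseteq[m]$, there is $B\subseteq G$ with $|B|\le3k(\delta+1)$ and $\xi_R(B)=\xi_R(G)$.
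\end{lemma}
\begin{proof}
We may assume that $G\ne\emptyset$.

\emph{Step 1: the greedy sequence.} Fix $t$. If $P_{G,t}(\alpha)=\emptyset$, Helly's theorem gives a set $B_t\subseteq G$ of at most $\delta+1$ rows with $P_{B_t,t}(\alpha)=\emptyset$.

Otherwise, let $\lambda_0,\dots,\lambda_k$ be the greedy sequence of $P_{G,t}$, and write $\sigma_B$ for the map $\sigma$ of $P_{B,t}$. Let $i\in[k]$ with $\lambda_i<\beta$. For every $\lambda'\in(\lambda_i,\beta]$, the convex sets $P_{\{j\},t}(\lambda_{i-1})\cap P_{\{j\},t}(\lambda')$, $j\in G$, have no common point, so at most $\delta+1$ of them have none. Since $G$ has finitely many subsets, the same rows work for values of $\lambda'$ arbitrarily close to $\lambda_i$. They then work for all $\lambda'>\lambda_i$. Thus $\sigma_B(\lambda_{i-1})=\lambda_i$ for every $B\subseteq G$ containing these rows. If $\lambda_i=\beta$, this equality holds for every $B\subseteq G$. Let $B_t$ collect the rows chosen for all $i$.

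In both cases $|B_t|\le k(\delta+1)$. By Lemma~\ref{lem:chain}, if $B_t\subseteq B\subseteq G$, then $P_{B,t}$ has a chain if and only if $P_{G,t}$ has one, and in that case their greedy sequences agree.

\emph{Step 2: the cost.} Let $t^*$ be the first coordinate of $\xi_R(G)$, with $t^*=\infty$ if $\xi_R(G)=\infty$. Take a sequence of values of $t$ that increases strictly to $t^*$. Some set $B'$ occurs infinitely often as $B_t$. A chain for some $t$ is a chain for all larger values, so $P_{B',t}$ has no chain for any $t<t^*$. If $t^*=\infty$, we take $B=B'$.

Otherwise, let $B'\cup B_{t^*}\subseteq B\subseteq G$. The first coordinate of $\xi_R(B)$ is $t^*$. By Step~1 and Lemma~\ref{lem:chain}(ii), its breakpoints are the greedy sequence $\lambda_0,\dots,\lambda_k$ of $P_{G,t^*}$. Its $i$th point is then the lexicographic minimum of $P_{B,t^*}(\lambda_{i-1})\cap P_{B,t^*}(\lambda_i)$.

\emph{Step 3: the points.} Let $x_i$ be the $i$th point of $\xi_R(G)$. The convex sets
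\[ \{x\in P_{\{j\},t^*}(\lambda_{i-1})\cap P_{\{j\},t^*}(\lambda_i) : x<_{\mathrm{lex}}x_i\},\qquad j\in G, \]
have no common point, so at most $\delta+1$ of them have none. Adding these rows to $B'\cup B_{t^*}$, for every $i\in[k]$, gives the required set.
\end{proof}

\subsection{Finding the relevant rows}

We now run the algorithm of Clarkson and Chan~\cite{Cl95,Chan}. Our constraints are not linear and the radius $R$ is symbolic, so we give the details.

\begin{lemma}\label{lem:basis}
Let $D$ and $h$ be constants. Let $X_R$, for $R>0$, and $Y_1,\dots,Y_m$ be subsets of $\RR^D$, defined by formulas of constant size in the input numbers and, for $X_R$ only, in $R$. Assume the following for all $R>0$ and $G\subseteq[m]$:
\begin{itemize}
\item the set $X_R\cap\bigcap_{j\in G}Y_j$ has a lexicographic minimum $\xi_R(G)$, or is empty, in which case $\xi_R(G)=\infty$;
\item $G$ has a \emph{basis}, that is, a subset $B$ with $|B|\le h$ and $\xi_R(B)=\xi_R(G)$.
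\end{itemize}
Then one can compute, in strongly $O(m)$ time, a set that is a basis of $[m]$ for all large enough $R$.
\end{lemma}
\begin{proof}
The algorithm involves $R$ only through the tests ``$\xi_R(B)=\infty$'', ``$\xi_R(B)\in Y_j$'' and ``$\xi_R(B)=\xi_R(G)$'', for sets $B$ and $G$ of constant size. A given input has finitely many such tests, and each holds on a semi-algebraic set of radii. So there is an $R_0$ beyond which no outcome changes. The eventual outcome of a test is expressed by a formula of constant size, and (F1) evaluates it without knowledge of $R_0$. We may thus argue for an arbitrary fixed $R>R_0$, which we omit from the notation.

Let $\varepsilon=1/(2(h+1)(h+2))$. A \emph{net} of a set $\Gamma$ of $g$ rows is a subset that meets every set $\{j\in\Gamma:\xi\notin Y_j\}$, $\xi\in\RR^D$, of size larger than $\varepsilon g$. By (F1) and (F2) there are $O(g^D)$ such sets. A random sample of $O(\varepsilon^{-1}\log g)$ rows is therefore a net with positive probability. Fix a constant $g$ for which this size is at most $\varepsilon g$. A net of size at most $\varepsilon g$ can then be found in constant time, by applying (F1) to every subset of $\Gamma$.

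We compute a basis of $G$ as follows. If $|G|\le g/\varepsilon$, we try all subsets. Otherwise we split $G$ into groups of $g$ rows and fewer than $g$ leftover rows. Let $N$ consist of the leftover rows and a net of each group, so that $|N|\le2\varepsilon|G|$. Starting from $S=\emptyset$, we repeat three steps.
\begin{enumerate}
\item Compute recursively a basis $B$ of $N\cup S$. If $\xi(B)=\infty$, return $B$.
\item Compute $V=\{j\in G:\xi(B)\notin Y_j\}$. If $V=\emptyset$, return $B$.
\item Add $V$ to $S$.
\end{enumerate}
A returned set is clearly a basis of $G$. In step~(2), the point $\xi(B)=\xi(N\cup S)$ satisfies all rows of $N\cup S$. Hence $V\cap S=\emptyset$ and $|V|\le\varepsilon|G|$.

Fix a basis $B^*$ of $G$. If $V\cap B^*=\emptyset$, then $\xi(G)=\xi(B^*)\le\xi(B)\le\xi(G)$, and so $V=\emptyset$. Every execution of step~(3) thus adds a new element of $B^*$ to $S$. There are at most $h+1$ recursive calls, each on at most $(h+2)\varepsilon|G|=|G|/(2h+2)$ rows. Their sizes sum to at most $|G|/2$ and the remaining work is $O(|G|)$, so the total time is linear. The only arithmetic on the input is the evaluation of fixed polynomials.
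\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $X_R$ be the set of vectors that encode a chain of some $P_{\emptyset,t}$. Let $Y_j$ be the set of vectors in which each $x_i$ satisfies row $j$ at $\omega_{i-1}$ and at $\omega_i$. Lemmas~\ref{lem:helly} and~\ref{lem:basis} give, in strongly $O(m)$ time, a set $B$ of at most $3k(\delta+1)$ rows with $\xi_R(B)=\xi_R([m])$ for all large $R$.

Every solution lies in all large enough boxes. Hence, for every $t$, the instance has a solution of cost at most $t$ if and only if its restriction to $B$ has one. The restriction has constant size, so (F1) describes the set of these $t$ by constantly many univariate polynomials of constant degree. This gives the value and tells whether it is attained.

Suppose that it is attained. For all large $R$, the first coordinate of $\xi_R(B)$ equals the value, and $\xi_R(B)\in Y_j$ for each $j\in[m]$. By (F1), each of these $m+1$ statements is a sign condition on constantly many polynomials in $R$ of constant degree. Cauchy's root bound gives in $O(m)$ time a radius $R$, of polynomial bit size, that exceeds all roots of the nonzero ones. For this radius, $\xi_R(B)$ encodes an optimal solution, and (F1) yields its coordinates.

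The hitting set problem is the case $c_s=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ram}]
By Lemma~\ref{lem:chain}, it suffices to compute $\sigma(\lambda)$, or detect that $P(\lambda)=\emptyset$, in $O(m)$ time. Let $X_R$ be the set of pairs $(-\lambda',x)$ with $\lambda'\in[\lambda,\beta]$ and $x\in[-R,R]^\delta$. Let $Y_j$ require that $x$ satisfies row $j$ at $\lambda$ and at $\lambda'$. Steps~1 and~3 of the proof of Lemma~\ref{lem:helly}, applied to one greedy step, give bases of size at most $2(\delta+1)$. So Lemma~\ref{lem:basis} applies and returns a set $B$. Since $P(\lambda)$ is bounded, for all large $R$ the vector $\xi_R(B)$ is $\infty$ if $P(\lambda)=\emptyset$, and starts with $-\sigma(\lambda)$ otherwise. By (F1), we obtain $\sigma(\lambda)$ as a root of a polynomial of constant degree.
\end{proof}

\section{Hitting a one-parameter family in arbitrary dimension}

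The greedy sequence consists of algebraic numbers. We replace it by a greedy sequence on a rational grid, for a slightly relaxed family. After a change of parameter, $\Omega=[0,1]$.

\subsection{A separation bound}

\begin{lemma}\label{lem:gap}
Consider $n$ inequalities $M(\omega)x\le r(\omega,y)$ in $x\in\RR^\delta$, where $y\in\RR$ and the maps $M$ and $r$ are affine, with integer coefficients of at most $\tau$ bits. Let $I$ be the set of $y$ for which the resulting family over $[0,1]$ has a chain. Every boundary point of $I$ is a root of a nonzero integer polynomial of degree and bit size at most
\[ \gamma=(\tau+\log n)(\delta+1)^{O(k)}. \]
In particular, it is zero or has absolute value between $2^{-\gamma-1}$ and $2^{\gamma+1}$.
\end{lemma}
\begin{proof}
Once $y$ and the breakpoints are fixed, each $x_i$ has to solve a system of $2n$ linear inequalities. Take a Farkas certificate of minimal support. It shows that such a system is infeasible if and only if, for some $0\le s\le\delta$, there are $s+1$ rows whose left-hand sides have rank $s$ and a positive linear dependency that makes the right-hand side negative. By Cramer's rule, this depends only on the signs of the minors of the augmented matrix.

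Hence $I$ is defined by an existential formula whose only quantified variables are $\omega_1,\dots,\omega_{k-1}$. Apart from the order constraints, it involves at most $k(2n+1)^{\delta+1}$ minors. These have degree at most $\delta+1$ and bit size $O(\delta(\tau+\log(\delta+1)))$. We apply (F3). A boundary point of $I$ is a root of one of the nonzero polynomials of the quantifier-free formula. The last claim is Cauchy's bound.
\end{proof}

\noindent The formula in this proof has exponential size, but the algorithm only uses the number $\gamma$, which we take to be an integer.

\subsection{Proof of Theorem~\ref{thm:poly}}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Given a rational $t$, we treat the cost as one more row and clear denominators. We obtain a family $P$ defined by $A(\omega)x\le b(\omega)$, with integer coefficients of $\tau=L^{O(1)}$ bits. We must decide whether $P$ has a chain.

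First add the rows $x\in[-y,y]^\delta$, and let $\gamma_1$ be the bound of Lemma~\ref{lem:gap}. The set $I$ is upward closed and contained in $[0,\infty)$. So if $P$ has a chain, it has one with points in $[-R,R]^\delta$, where $R=2^{\gamma_1+2}$.

Next consider the relaxed families
\[ P^y(\omega)=\{x\in[-R,R]^\delta : A(\omega)x\le b(\omega)+y\mathbf 1\}, \]
and let $\gamma_2$ be the bound of Lemma~\ref{lem:gap} for them. The corresponding set $I$ is upward closed, and closed by compactness. If $0\notin I$, then $\min I\ge2^{-\gamma_2-1}$. Thus, for $\eta=2^{-\gamma_2-2}$, if $P^\eta$ has a chain then so does $P$.

Let $\gamma_3$ be the least integer with $2^{-\gamma_3}2^\tau(\delta R+1)\le\eta$, and let $\Lambda=[0,1]\cap2^{-\gamma_3}\ZZ$. For $x\in[-R,R]^\delta$, moving $\omega$ by at most $2^{-\gamma_3}$ changes each entry of $A(\omega)x-b(\omega)$ by at most $\eta$. Rounding the breakpoints down to $\Lambda$ therefore turns a chain of $P^0$ into a chain of $P^\eta$. Altogether, $P$ has a chain if and only if $P^\eta$ has a chain with breakpoints in $\Lambda$.

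We test the latter with Lemma~\ref{lem:chain}(ii). Each greedy step is a binary search in $\Lambda$, made of $O(\gamma_3)$ rational linear programs that decide whether $P^\eta(\lambda)$ meets $P^\eta(\lambda')$. The numbers $\gamma_1,\gamma_2,\gamma_3$ are at most $(\delta+1)^{O(k)}L^{O(1)}$, and so is the running time.

To compute the value, apply Lemma~\ref{lem:gap} with $y=t$. The decision problems for $t=\pm2^{\gamma+2}$ tell whether the value is infinite. If it is finite, it is a root of an integer polynomial of degree and bit size at most $\gamma$. Kannan, Lenstra and Lov\'asz~\cite{KLL} recover the minimal polynomial of such a number in time $\gamma^{O(1)}$ from an approximation to $\gamma^{O(1)}$ bits. Bisection on $t$ provides this approximation, and also isolates the root.
\end{proof}

\section{Hardness of the other cases}

We encode a sum of numbers in a polytope, in such a way that one quadratic inequality selects the valid encodings. We then enforce that inequality where the scenarios served by two second-stage decisions meet.

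\subsection{Sums of $\kappa$ numbers}

An instance of $\kappa$-\textsc{Sum} consists of nonnegative integers $w_0,\dots,w_{n-1}$ and $w^*$, written in binary. It asks whether $w^*=w_{j_1}+\dots+w_{j_\kappa}$ for some indices, not necessarily distinct. We recall two standard reductions.

\begin{lemma}\label{lem:sum}
(i) $\kappa$-\textsc{Sum} is W[1]-hard with respect to $\kappa$.

(ii) \textsc{Subset Sum} with $\mu$ items reduces to $\kappa$-\textsc{Sum} with $n\le\kappa2^{\lceil\mu/\kappa\rceil}$, in time polynomial in this bound and in the input size. Taking $\kappa=\mu$ shows NP-hardness when $\kappa$ is part of the input.
\end{lemma}
\begin{proof}
(i) It is W[1]-hard to decide whether a graph has $\kappa$ vertices whose closed neighbourhoods partition its vertex set~\cite{DF}. Read the characteristic vectors of these neighbourhoods as numbers in base $\kappa+1$, and let $w^*$ have all digits equal to $1$. No carry occurs in a sum of $\kappa$ of them.

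(ii) Split the items into $\kappa$ groups of size at most $\lceil\mu/\kappa\rceil$. Let $V$ exceed both the target and $\kappa$ times the sum of all items. List the subset sums of the $i$th group, each increased by $V(\kappa+1)^i$, and add $V\sum_{i\in[\kappa]}(\kappa+1)^i$ to the target. A sum of $\kappa$ listed numbers can reach the new target only by using one number from each group.
\end{proof}

\subsection{Folding the parabola}

Let $U=\max_jw_j$.

\begin{lemma}\label{lem:fold}
Given $r\ge1$ and $w_0,\dots,w_{n-1}$, one can compute, in time polynomial in $r$ and the input size, an inequality description of a polytope $F\subseteq[0,n^{2r}+U]^{3r}$ and three linear forms $S,Q,T$ with nonnegative coefficients such that the following holds. There is a map $W$ from $J=\{0,\dots,n^r-1\}$ onto the set of all sums $w_{j_1}+\dots+w_{j_r}$, and:
\begin{itemize}
\item[(a)] $S(F)\subseteq[0,n^r-1]$, and for each $c\in J$ some point of $F$ has $(S,Q,T)=(c,c^2,W(c))$;
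\item[(b)] for each $c\in\RR$, we have $Q-2cS+c^2\ge\dist(c,\ZZ)^2$ on $F$;
\item[(c)] for each $c\in J$, we have $|T-W(c)|\le U\,(Q-2cS+c^2)$ on $F$.
\end{itemize}
\end{lemma}
\begin{proof}
For $i\in[r]$, define the folding map
\[ \varphi_i(s)=\dist\big(s+\tfrac12,\ 2n^{i-1}\ZZ\big)-\tfrac12, \]
and split $\{0,\dots,n^i-1\}$ into the \emph{blocks} $\{jn^{i-1},\dots,(j+1)n^{i-1}-1\}$, for $0\le j<n$. The map $\varphi_i$ is continuous, and piecewise of the form $\pm s$ plus an integer. So it is $1$-Lipschitz and preserves the distance to $\ZZ$. It maps each block affinely and bijectively onto $\{0,\dots,n^{i-1}-1\}$. Its slope changes sign strictly between consecutive blocks, so it strictly decreases the distance between integers of different blocks.

For $c\in\RR$, put $c_r=c$ and $c_{i-1}=\varphi_i(c_i)$. As $\varphi_1$ takes values in $[-\frac12,\frac12]$, we have $|c_0|=\dist(c,\ZZ)$. For $c\in J$, let $j_i(c)$ be the index of the block of level $i$ that contains $c_i$. The map $c\mapsto(j_1(c),\dots,j_r(c))$ is a bijection from $J$ onto $\{0,\dots,n-1\}^r$. We set $W(c)=\sum_iw_{j_i(c)}$.

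Let $Z_i\subset\RR^4$ be the convex hull of the \emph{generators}
\[ \big(s,\ \varphi_i(s),\ s^2-\varphi_i(s)^2,\ w_j\big), \]
where $0\le j<n$ and $s$ is the first or last element of block $j$. There are at most $2n$ generators, so inequalities for $Z_i$ can be computed in polynomial time. Within a block the displayed point is an affine function of $s$, so it lies in $Z_i$ for every $s$ of the block. With $u_0=0$, let
\[ F=\big\{(u_i,u_i',u_i'')_{i\in[r]} : (u_i,u_{i-1},u_i',u_i'')\in Z_i\text{ for all }i\in[r]\big\}, \]
and let $S=u_r$, $Q=\sum_iu_i'$ and $T=\sum_iu_i''$. The bounds on the coordinates and on $S$ hold because $0\le\varphi_i(s)\le s\le n^i-1$ at the generators. For $c\in J$, the point $(c_i,\,c_i^2-c_{i-1}^2,\,w_{j_i(c)})_{i\in[r]}$ proves~(a).

Fix $c\in\RR$ and consider the affine function
\[ E_i(s,s',q,t)=q-2c_is+c_i^2+2c_{i-1}s'-c_{i-1}^2 . \]
At a generator it equals $(s-c_i)^2-(\varphi_i(s)-\varphi_i(c_i))^2\ge0$. Hence $E_i\ge0$ on $Z_i$. On $F$ we have the telescoping sum
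\[ \sum_{i\in[r]}E_i(u_i,u_{i-1},u_i',u_i'')=Q-2cS+c^2-c_0^2, \]
which proves~(b).

Now let $c\in J$, so that $c_0=0$. At a generator from a block other than $j_i(c)$, the value of $E_i$ is a positive integer. So $|t-w_{j_i(c)}|\le UE_i$ holds at all generators, and by convexity on $Z_i$. Summing over $i$ proves~(c).
\end{proof}

\subsection{Layered systems}

A \emph{layered system} is specified by a bound $H$, a nonempty polytope $K\subseteq[0,H]^e$ given by inequalities, and an integer $\nu\ge1$. Its unknowns are $x_f\in[0,H]^\ell$ and the \emph{layers} $y_1,\dots,y_k\in[0,H]^d$. They are subject to two kinds of constraints.
\begin{itemize}
\item Each layer $i$ has a list of \emph{local constraints} ``$\psi(x_f,y_i,u)\le0$ for all $u\in K$''. Here $\psi$ is affine in $(x_f,y_i)$ for fixed $u$, and affine in $u$ for fixed $(x_f,y_i)$.
\item For each $i<k$ there are $\nu$ \emph{comparisons} $f_{i,a}(x_f,y_i)\ge f'_{i,a}(x_f,y_{i+1})$, $a\in[\nu]$. Each side is a quotient of affine functions whose denominator is at least $1$ on $[0,H]^{\ell+d}$.
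\end{itemize}
Comparisons that we leave unspecified are $0\ge0$.

\begin{lemma}\label{lem:layers}
From a layered system one can compute in polynomial time a $k$-adaptability instance that has a solution if and only if the system has one. The instance has zero costs, bounded variables, the same $\ell$, and
\[ \delta=d+2,\qquad p=e+\min(\nu,3). \]
If $\nu\le2$ and $K$ is a box, then $\Omega$ is a box.
\end{lemma}
\begin{proof}
Apply the same increasing affine map to both sides of each comparison, so that $f_{i,a}$ and $f'_{i,a}$ take values in $[i+\frac13,i+\frac23]$. Write them as $n_{i,a}/d_{i,a}$ and $n'_{i,a}/d'_{i,a}$, with the original denominators.

Let $\pi_a=(a,a^2)$ and $\Pi_j=\conv\{\pi_1,\dots,\pi_j\}$. For $\theta\in\RR^2$, let $\rho_i(\theta)=\theta_2-2i\theta_1+i^2$, so that $\rho_i(\pi_a)=(a-i)^2$. The scenarios are
\[ \omega=(\pi,u,z)\in\Omega=\Pi_\nu\times K\times[1,k]. \]
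Here $\Pi_\nu$ is taken in its affine hull, of dimension $\min(\nu,3)-1$. A second-stage decision is a pair $(y,\theta)\in\RR^d\times\RR^2$. We require $x_f\in[0,H]^\ell$, $y\in[0,H]^d$, $\theta\in\Pi_k$, and
\begin{align}
\rho_i(\theta)&\le3(\theta_1-i)(z-i) &&\text{for } i\in[k],\label{eq:type}\\
\psi(x_f,y,u)&\le M\rho_i(\theta) &&\text{for each $\psi$ of layer $i\in[k]$},\label{eq:local}\\
z\,d_{i,a}(x_f,y)-n_{i,a}(x_f,y)&\le M(\rho_i(\theta)+\rho_a(\pi)) &&\text{for } i<k,\ a\in[\nu],\label{eq:up}\\
n'_{i,a}(x_f,y)-z\,d'_{i,a}(x_f,y)&\le M(\rho_{i+1}(\theta)+\rho_a(\pi)) &&\text{for } i<k,\ a\in[\nu].\label{eq:down}
\end{align}
The number $M>0$ is an upper bound, of polynomial bit size, for the left-hand sides of \eqref{eq:local}--\eqref{eq:down} on $[0,H]^{\ell+d}\times\Omega$. All rows are of the form allowed in~\eqref{eq:fa}. We say that a decision \emph{serves} the scenarios for which it satisfies all rows; these form a convex set. For $\theta=\pi_j$, row~\eqref{eq:type} reads $(j-i)^2\le3(j-i)(z-i)$. For $z\in[1,k]$, this holds for all $i\in[k]$ if and only if $|z-j|\le\frac23$.

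Suppose that the instance has a solution. A decision that serves a scenario with $z=i$ has $\rho_i(\theta)\le0$ by~\eqref{eq:type}, hence $\theta=\pi_i$. After reordering, the $k$ decisions are therefore $x_i=(y_i,\pi_i)$, and $x_i$ alone serves all scenarios with $z=i$. By~\eqref{eq:local}, the local constraints hold. Now fix $i<k$, $a\in[\nu]$ and $u\in K$. Only $x_i$ and $x_{i+1}$ can serve scenarios of the segment $\{\pi_a\}\times\{u\}\times[i,i+1]$. By~\eqref{eq:up}, the first requires $z\le f_{i,a}(x_f,y_i)$. By~\eqref{eq:down}, the second requires $z\ge f'_{i,a}(x_f,y_{i+1})$. Both bounds lie in $(i,i+1)$ and the whole segment is served, so the comparison holds.

Conversely, take a solution of the system and let $x_i=(y_i,\pi_i)$. Put $z_{0,a}=1$, $z_{k,a}=k$, and $z_{i,a}=f_{i,a}(x_f,y_i)$ for $0<i<k$. We claim that $x_i$ serves $(\pi_a,u,z)$ for all $u\in K$ and $z\in[z_{i-1,a},z_{i,a}]$. The rows~\eqref{eq:type} hold because $|z-i|\le\frac23$. Each right-hand side in \eqref{eq:local}--\eqref{eq:down} is either at least $M$ or zero. The rows where it is zero are the local constraints of layer $i$, the bound $z\le z_{i,a}$ if $i<k$, and the bound $z\ge f'_{i-1,a}(x_f,y_i)$ if $i>1$. The last one follows from $z\ge z_{i-1,a}$ and a comparison. This proves the claim.

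Finally, let $(\pi,u,z)\in\Omega$, and write $\pi=\sum_a\chi_a\pi_a$ as a convex combination. The numbers $\bar z_i=\sum_a\chi_az_{i,a}$ increase from $1$ to $k$, so $z\in[\bar z_{i-1},\bar z_i]$ for some $i$. The scenario is then a convex combination of the scenarios $(\pi_a,u,z_{i-1,a})$ and $(\pi_a,u,z_{i,a})$, $a\in[\nu]$. Hence $x_i$ serves it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

To express a quadratic inequality by comparisons, we use that for $s\ge0$,
\begin{equation}\label{eq:frac}
q\le s^2\iff\frac{q+s}{s+1}\le s .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given an instance of $\kappa$-\textsc{Sum}, apply Lemma~\ref{lem:fold} with $r=\kappa$. We claim that the instance is positive if and only if some point of $F$ has $T=w^*$ and $Q\le S^2$. One direction is~(a). For the other, (b) with $c=S$ gives $0\ge Q-S^2\ge\dist(S,\ZZ)^2$. Thus $S\in J$ and $Q=S^2$, and (c) gives $w^*=T=W(S)$.

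We build a layered system with $d=3\kappa$, $H=n^{2\kappa}+U$ and $K=[0,1]^e$. No constraint depends on $u$. The local constraints are $y_1\in F$ and $T(y_1)=w^*$. Below, $S$ and $Q$ are evaluated at $y_1$.
\begin{itemize}
\item If $\ell\ge1$, let $\nu=1$ and $e=p-1$, and let $s'$ be the first coordinate of $x_f$. We add the local constraint $s'=S$ and the comparison $-(Q+S)/(S+1)\ge-s'$.
\item If $\ell=0$ and $p\ge2$, let $\nu=2$ and $e=p-2$, and let $s'$ be the first coordinate of $y_2$. We add the comparisons $S\ge s'$ and $-(Q+S)/(S+1)\ge-s'$.
\end{itemize}
In both cases, by~\eqref{eq:frac}, a suitable $s'$ exists if and only if $Q\le S^2$. Lemma~\ref{lem:layers} gives in polynomial time an equivalent $k$-adaptability instance over a box, with the prescribed $\ell$ and $p$ and with $\delta=3\kappa+2$. The theorem follows from Lemma~\ref{lem:sum}.
\end{proof}

\section{The exponent in constant dimension}

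\subsection{An upper bound}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The bottom-vertex triangulation of $\Omega$ has $O(v^{\lfloor p/2\rfloor})$ simplices, spanned by vertices of $\Omega$, and can be computed in $O(v\log v+v^{\lfloor p/2\rfloor})$ time~\cite{Chazelle,Cl88}. Treat the cost as row $m+1$. Condition~\eqref{eq:fa} says that for every simplex and every $(j_1,\dots,j_k)\in[m+1]^k$, there is no scenario in the simplex at which $(x_f,x_i)$ violates row $j_i$ for all $i$. Each of these statements has constant size. By (F1), their conjunction is a quantifier-free formula of size $s=O(v^{\lfloor p/2\rfloor}m^k)$, on polynomials of constant degree in $D=\ell+k\delta$ variables. We list the $O(s^D)$ sign vectors by (F2), and evaluate the formula on each.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exponent}}

We now place the polytope $F$ in the parameter space. Three decision variables then suffice to select $r$ summands.

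\begin{lemma}\label{lem:triple}
With the notation of Lemma~\ref{lem:fold}, let $(s,q,t)\in[0,n^r-1]\times\RR^2$. This triple equals $(c,c^2,W(c))$ for some $c\in J$ if and only if $q\le s^2$ and, at every point of $F$,
\begin{equation}\label{eq:triple}
q\ge(2S+1)s-Q-S\qquad\text{and}\qquad|t-T|\le U\,(Q-2sS+q).
\end{equation}
\end{lemma}
\begin{proof}
For the triple $(c,c^2,W(c))$, the first inequality is Lemma~\ref{lem:fold}(b) applied to $c-\frac12$, and the second is Lemma~\ref{lem:fold}(c). Conversely, let $c=\lfloor s\rfloor$, and use the point of $F$ where $(S,Q,T)=(c,c^2,W(c))$. We get $s^2\ge q\ge(2c+1)s-c^2-c$, so $(s-c)(s-c-1)\ge0$. This forces $s=c$ and $q=c^2$. The second inequality then gives $t=W(c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Put
\[ r=\max\big(1,\lfloor(p-3)/3\rfloor\big),\quad g_0=\lfloor\ell/3\rfloor,\quad g=\lfloor(\delta-3)/4\rfloor,\quad\kappa=r\,(g_0+(k-1)g). \]
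We have $g\ge1$, $p\le8r$, $\ell\le3g_0+2$ and $k\delta\le20(k-1)g$. Hence $\kappa\ge(\ell+k\delta)p/176$. We turn an instance of $\kappa$-\textsc{Sum} into a layered system with $d=\delta-2\ge4g+1$, $e=p-3$, $\nu=2g+g_0+2$ and $H=n^{2r}+\kappa U$.

The vector $x_f$ holds $g_0$ triples $(s,q,t)$, and each layer $i<k$ holds $g$ triples. Layer $i+1$ holds one more variable $s'$ for each triple of layer $i$. Every layer $i$ also holds a partial sum $\Sigma_i$. The remaining coordinates are unused.

For each triple we impose $s\le n^r-1$ and~\eqref{eq:triple} as local constraints, in layer $1$ for the triples of $x_f$. If $p\ge6$, this is possible with $K=F\times[0,1]^{e-3r}$. If $p<6$, then $r=1$ and $F=\conv\{(j,j^2,w_j):0\le j<n\}$. In that case we take $K=[0,1]^e$ and write out~\eqref{eq:triple} at these $n$ points.

We enforce $q\le s^2$ through~\eqref{eq:frac}. A triple of layer $i$ gets the comparisons $s\ge s'$ and $-(q+s)/(s+1)\ge-s'$. A triple of $x_f$ gets the comparison $s\ge(q+s)/(s+1)$, placed between layers $1$ and $2$.

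Local constraints state that $\Sigma_1$ is the sum of the entries $t$ of the triples of $x_f$, and that $\Sigma_k=w^*$. For each $i<k$, two comparisons state that $\Sigma_{i+1}$ equals $\Sigma_i$ plus the sum of the entries $t$ in layer $i$.

By Lemma~\ref{lem:triple}, the system has a solution if and only if $w^*$ is a sum of $g_0+(k-1)g$ values of $W$, that is, of $\kappa$ numbers $w_j$. Since $\nu\ge3$, Lemma~\ref{lem:layers} gives an equivalent $k$-adaptability instance with the prescribed $\ell$, $\delta$ and $p$. The reduction takes polynomial time, with an exponent that does not depend on $k,\ell,\delta,p$. Composing it with Lemma~\ref{lem:sum}(ii) and the assumed algorithm solves \textsc{Subset Sum} in time $2^{O(a\mu/\kappa)}$ times a polynomial, with an absolute constant in the exponent.
\end{proof}

\section{Concluding remarks}

\begin{enumerate}
\item A different route to unbounded polyhedra is proposed in~\cite[Section~5]{CGW}. With $\sigma$ defined as a supremum, it is conjectured there that $P(\sigma(\lambda))$ is empty whenever no single point hits $P([\lambda,\sigma(\lambda)])$. This fails for
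\[ P(\omega)=\{(x,y)\in\RR^2 : y-(1-\omega)x\ge\omega,\ y\le2\omega\},\qquad\omega\in[0,1]. \]
For $\omega<1$, the point $(-\omega/(1-\omega),0)$ lies in $P(0)\cap P(\omega)$, so $\sigma(0)=1$. Yet $P(1)$ is the nonempty strip $1\le y\le2$, which misses $P(0)$. The symbolic box of Section~3 avoids this difficulty.

\item The constant in Theorem~\ref{thm:linear} is a computable function of $k$ and $\delta$, which we made no attempt to keep small. The bound of Theorem~\ref{thm:poly} is exponential in $k$. We do not know whether the one-parameter hitting set problem is polynomial in the bit model when $k$ is given in unary, even for constant $\delta$.

\item Theorem~\ref{thm:exponent} requires $p\ge3$. We leave open how the exponent must depend on $k$ when $p=2$, and when $p=1$ and $\ell\ge1$.
\end{enumerate}

\end{document}
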